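\documentclass[a4paper, conference]{IEEEtran}

\usepackage{amsmath,amsfonts,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\ep}{{\mathbb E}}
\newcommand{\ZZ}{{\mathbb Z}}
\newcommand{\CC}{{\mathbb C}}
\newcommand{\RR}{{\mathbb R}}
\newcommand{\UU}{{\mathcal U}}
\newcommand{\MM}{{\mathcal M}}
\newcommand{\NN}{{\mathcal N}}
\newcommand{\Cen}{{\mathcal Z}}
\newcommand{\nadd}[1]{\boxplus_{#1}}
\newcommand{\wth}{\widetilde{H}}
\newcommand{\tr}{\operatorname{tr}}

\title{An entropy formula for random beamsplitter networks with independent inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We send $n$ independent one-mode states through a Haar random beamsplitter network and keep a fixed fraction of the outputs. The inputs have finite mean photon number and come from a finite list, in converging proportions. We prove that the von Neumann entropy of the retained outputs, divided by $n$, converges. The limit is an infimum involving a single beamsplitter addition, with Gaussian noise that carries a quantum memory. For pure inputs this is a variational formula for the Page curve, which covers the single photons of boson sampling. No network exceeds this value on average over randomly chosen outputs.
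\end{abstract}

\section{Introduction and notation}

Barron \cite{barron} proved that the entropy of a normalized sum of i.i.d.\ variables, with finite variance and entropy, tends to the Gaussian value. A different limit appears if one keeps a number of orthogonal sums proportional to the number of summands. For random coefficients the replica method predicts that this limit is governed by one summand observed in Gaussian noise. Haar matrices are treated this way in \cite{tulino}, and Reeves and Pfister \cite{reeves} gave a proof for Gaussian matrices.

On the non-negative integers $\ZZ_+$, the beamsplitter addition $\nadd{\eta}$ of \cite{guha} replaces scaled addition, and the geometric law replaces the Gaussian. Johnson and Guha \cite{jg} found a product rule and a de Bruijn identity for $\nadd{\eta}$, with the aim of understanding how entropy grows under this operation. When the number of outputs is fixed, much is now known. Entropy is monotone in the number of summands \cite{bm}, the central limit theorem of \cite{cushen} has optimal rates \cite{bgm}, and a proof of the Entropy Photon Number Inequality appears in the preprint \cite{epni}.

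When a positive fraction of the outputs is kept and the inputs are pure, the output entropy measures entanglement. Its graph against that fraction is called the Page curve, after \cite{page}. For equally squeezed Gaussian inputs the curve and its typicality were obtained from random matrix theory \cite{iosue,youm,zhao}, since the entropy is then a function of the covariance matrix. That method does not apply to the single photons used in boson sampling \cite{aa}, for which \cite{stanisic} gives bounds and numerical results. To our knowledge, even the existence of the limiting curve was open for non-Gaussian inputs.

We find the limit for i.i.d.\ copies of any one-mode state with finite mean photon number, and for finitely many such states in given proportions. It is expressed through one beamsplitter addition. In contrast with the classical prediction, the noise must be allowed a quantum memory (Remark \ref{rem:memory}).

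We identify a random variable $X$ on $\ZZ_+$ with the one-mode state $\sum_j p_X[j]\,|j\rangle\langle j|$, so that its von Neumann entropy $S$ equals $H(X)$. The geometric variable $G_\lambda$ of mean $\lambda$ is the thermal state, with entropy $g(\lambda)=(1+\lambda)\log(1+\lambda)-\lambda\log\lambda$. Logarithms are natural. We name a mode by its annihilation operator, and call its mean photon number its \emph{energy}.

\begin{definition} \label{def:env}
An \emph{environment} is a joint state $\omega$ of a mode $b$ of finite energy and a quantum system $A$ of finite entropy, called the memory. Given an independent mode $a$ in state $\rho$, we write $\rho\nadd{\eta}b$ for the mode $\sqrt{\eta}\,a+\sqrt{1-\eta}\,b$.
\end{definition}

With no memory and with diagonal states this is the operation $X\nadd{\eta}Y$ of \cite{guha,jg}. As usual $S(b|A)=S(bA)-S(A)$.

\begin{definition} \label{def:network}
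Let $a_1,\ldots,a_n$ be independent modes in states $\rho_1,\ldots,\rho_n$. The \emph{network} given by an $n\times n$ unitary $U$ has outputs $b_\alpha=\sum_i U_{\alpha i}a_i$. For $B\subseteq\{1,\ldots,n\}$, let $S_U(B)$ be the von Neumann entropy of the joint state of $(b_\alpha)_{\alpha\in B}$.
\end{definition}

Section \ref{sec:gauss} sets up the variational problem. Section \ref{sec:formula} states a bound for every network (Theorem \ref{thm:upper}) and our main result, that random networks attain it (Theorem \ref{thm:main}). Section \ref{sec:modular} states the two tools behind this, a continuity theorem and a Gaussian limit theorem for environments. Section \ref{sec:integer} specializes to integer variables, and Section \ref{sec:conc} lists what remains open. The proofs follow. The Appendix states the published results that they use.

\section{Gaussian environments} \label{sec:gauss}

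\begin{definition} \label{def:gauss}
Let $\nu=\sum_{j=1}^J \nu_j\delta_{\beta_j}$, where $\nu_j>0$, $\beta_j\in\RR\setminus\{0\}$ and
\begin{equation} \label{eq:norm}
\int (e^\beta-1)\,d\nu(\beta)=1 .
\end{equation}
Take independent thermal modes $r_j$ of energies $1/(e^{|\beta_j|}-1)$, put $\kappa_j=|\nu_j(e^{\beta_j}-1)|^{1/2}$, and set
$$ b=\sum_{\beta_j>0}\kappa_j r_j+\sum_{\beta_j<0}\kappa_j r_j^\dagger .$$
By \eqref{eq:norm}, $[b,b^\dagger]=1$, so the system splits into the mode $b$ and $J-1$ further modes $A$. We call this the \emph{Gaussian environment} $\gamma_\nu$.
\end{definition}

\begin{example} \label{ex:gauss}
The case $J=1$ is geometric noise with no memory. If $J=2$ and $\beta_1>0>\beta_2$, then $b$ and $A$ are the two halves of a two-mode squeezed thermal state.
\end{example}

\begin{definition}
Let $\pi$ be a probability distribution on finitely many one-mode states of finite energy, and let $0<f<1$. For an environment $\omega$ define
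\begin{equation} \label{eq:functional}
F(\omega):=\sum_\rho \pi(\rho)\,S(\rho\nadd{f}b\,|A)-(1-f)\,S(b|A),
\end{equation}
and let
\begin{equation} \label{eq:s}
s_\pi(f):=\inf_\nu F(\gamma_\nu),
\end{equation}
the infimum being over all Gaussian environments.
\end{definition}

The conditional Entropy Power Inequality \eqref{eq:epi} gives $F(\omega)\geq f\sum_\rho\pi(\rho)S(\rho)$. Thus \eqref{eq:s} asks how close to equality the linear form of that inequality can be brought by a choice of Gaussian noise.

\section{Entropy formula} \label{sec:formula}

\begin{theorem} \label{thm:upper}
Let $\rho_1,\ldots,\rho_n$ be one-mode states of finite energy, with empirical distribution $\pi$. Let $B$ contain each output independently with probability $f$. Then for every unitary $U$,
$$ \ep\, S_U(B)\leq n\,s_\pi(f).$$
\end{theorem}
\begin{IEEEproof} This is proved in Section \ref{sec:upperproof}. \end{IEEEproof}

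\begin{theorem} \label{thm:main}
Fix a finite list of one-mode states of finite energy. For each $n$ take $n$ independent inputs from this list, with empirical distribution tending to $\pi$. Let $U$ be Haar distributed and let $k/n\to f\in(0,1)$. Then
\begin{equation} \label{eq:main}
\frac1n\,S_U(\{1,\ldots,k\})\longrightarrow s_\pi(f)
\end{equation}
in mean and almost surely.
\end{theorem}
\begin{IEEEproof} This is proved in Section \ref{sec:mainproof}. \end{IEEEproof}

Boson sampling with a linear number of modes is the case where the list consists of $|0\rangle$ and $|1\rangle$. For pure inputs the two theorems together say that a Haar network asymptotically maximizes, among all networks, the mean entanglement across a random bipartition.

The lower bound in \eqref{eq:main} follows the cavity scheme of Aizenman, Sims and Starr \cite{ass}. Adding one input raises the entropy by approximately $F(\omega)$, where $\omega$ consists of one existing output, with the other retained outputs as its memory. The difficulty is to replace this environment, whose memory grows with $n$, by Gaussian ones.

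\section{Limits of environments} \label{sec:modular}

We now let an environment depend measurably on a classical random parameter. Entropies, traces and trace norms are then averaged over the parameter, and energy bounds are required for each of its values. Write $W(z)=\exp(zb^\dagger-\bar z b)$ for $z\in\CC$.

\begin{definition}
For a faithful environment $\omega$, let $\sigma_t(x)=\omega^{it}x\,\omega^{-it}$. A \emph{word} $w$ is a finite list of pairs $(z_l,t_l)\in\CC\times\RR$, which we identify with the ordered product $\prod_l\sigma_{t_l}(W(z_l))$. Its \emph{correlation} is $C_\omega(w):=\tr(\omega w)$.
\end{definition}

If $b$ is an integer variable $Y$, a word of length one has correlation $e^{-|z|^2/2}\wth_Y(-|z|^2)$, where $\wth_Y$ is the Laguerre generating function of \cite{jg}. Longer words also see the memory.

\begin{example} \label{ex:corr}
In $\gamma_\nu$, the map $\sigma_t$ multiplies the $j$th term of $b$ by $e^{i\beta_jt}$. Wick's formula gives $C_{\gamma_\nu}(w)=e^{-q_\nu(w)}$, where
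\begin{multline} \label{eq:q}
q_\nu(w):=\int\Big\{\frac{1+e^\beta}{2}\sum_l|z_l|^2
+\sum_{l<l'}\Big( z_l\bar z_{l'}e^{i\beta(t_{l'}-t_l)}\\
+e^\beta\,\bar z_lz_{l'}e^{-i\beta(t_{l'}-t_l)}\Big)\Big\}\,d\nu(\beta).
\end{multline}
\end{example}

A \emph{flagged Gaussian mixture} is a finite direct sum $\bigoplus_j p_j\gamma^{(j)}$ of Gaussian environments, with the label $j$ stored in the memory. Its correlations and its value of $F$ are the $p_j$-averages of those of its components. In particular $F\geq s_\pi(f)$ on such mixtures.

\begin{definition} \label{def:tame}
A sequence of faithful environments $\omega_n$ is \emph{tame} if the energy of $b$ is bounded and the following holds. For each $z$ and $\delta>0$ there is $R$ such that, for all large $n$, the state $W(z)\omega_nW(z)^\dagger$ is within $\delta$ in trace norm of an operator between $0$ and $R\,\omega_n$.
\end{definition}

Let $\UU$ be any free ultrafilter on the positive integers.

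\begin{theorem} \label{thm:cont}
Let $(\omega_n)$ and $(\omega_n')$ be tame. If $\lim_\UU C_{\omega_n}(w)=\lim_\UU C_{\omega_n'}(w)$ for every word $w$, then $\lim_\UU F(\omega_n)=\lim_\UU F(\omega_n')$.
\end{theorem}
\begin{IEEEproof} This is proved in Section \ref{sec:contproof}. \end{IEEEproof}

\begin{theorem} \label{thm:limit}
Let $\omega_n$ be a random state of finite energy on modes $b_1,\ldots,b_{k_n}$, where $k_n\to\infty$. Suppose that:
\begin{enumerate}
\item for each fixed $\alpha$, the sequence is tame with $b=b_\alpha$ and the other modes as memory;
\item the law of $\omega_n$ is invariant under every $k_n\times k_n$ network;
\item $\ep\, I(b_1:b_2\,|\,b_3,\ldots,b_{k_n})\to0$.
\end{enumerate}
Take $b=b_1$. Then there is a tame sequence of flagged Gaussian mixtures $\omega_n'$ with $C_{\omega_n'}(w)\to\lim_\UU C_{\omega_n}(w)$ for every word $w$.
\end{theorem}
\begin{IEEEproof} This is proved in Section \ref{sec:limitproof}. \end{IEEEproof}

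Theorem \ref{thm:limit} is a conditional quantum form of the fact that spherically symmetric sequences are mixtures of Gaussian ones \cite{kingman}.

\begin{corollary} \label{cor:liminf}
Under the hypotheses of Theorem \ref{thm:limit}, $\liminf_n F(\omega_n)\geq s_\pi(f)$.
\end{corollary}
\begin{IEEEproof}
Choose $\UU$ along which $F(\omega_n)$ tends to its lower limit, and apply Theorem \ref{thm:cont} to $\omega_n$ and $\omega_n'$.
\end{IEEEproof}

\section{Integer-valued inputs} \label{sec:integer}

Write $s_X(f)$ for the limit when all inputs have the law of $X$.

\begin{corollary} \label{cor:deficit}
If $X$ has mean $\lambda\in(0,\infty)$, then
\begin{equation} \label{eq:deficit}
s_X(f)\leq f\,g(\lambda)-D(X\nadd{f}G_\lambda\,\|\,G_\lambda).
\end{equation}
The relative entropy is positive unless $X$ is geometric.
\end{corollary}
\begin{IEEEproof}
Use the environment $G_\lambda$ in \eqref{eq:s}. Since $Z=X\nadd{f}G_\lambda$ has mean $\lambda$, we have $H(Z)=g(\lambda)-D(Z\|G_\lambda)$. The product rule of \cite{jg} reads $\wth_Z(t)=\wth_X(ft)e^{(1-f)\lambda t}$ for $t\leq0$. This equals $e^{\lambda t}$ only if $X$ is geometric.
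\end{IEEEproof}

So the relative entropy that is differentiated in the de Bruijn identity of \cite{jg} is a lower bound on how far a fraction $f$ of the outputs falls short of thermal entropy.

\begin{example} \label{ex:photon}
For one photon in every input and an equal bipartition, the thermal value is $\log2=0.693\ldots$, whereas
$$ 0.608<\tfrac32\log\tfrac32\leq s_1(1/2)<0.680 .$$
For the upper bound, $1\nadd{1/2}G_1$ has mass function $\frac49(j+1)3^{-j}$ and entropy $1.3724\ldots$, and we apply \eqref{eq:deficit}.

For the lower bound, Plancherel's formula gives the purity of $k$ outputs as $\ep\prod_i(1-|\zeta_i|^2)^2$, where $\zeta$ is a standard complex Gaussian vector on the corresponding $k$-dimensional subspace of $\CC^n$. After Haar averaging, $\zeta$ has the law of $\sqrt\eta$ times a standard Gaussian vector on $\CC^n$, with $\eta\sim\mathrm{Beta}(k,n-k)$ independent. The mean purity is therefore $\ep(1-2\eta+2\eta^2)^n$. For $k=n/2$, put $y=(1-2\eta)^2$. Up to polynomial factors the mean purity is at most the $n$th power of $\max_y\frac{1+y}2\sqrt{1-y}=(2/3)^{3/2}$. Now use $S(\omega)\geq-\log\tr\omega^2$ and Jensen's inequality.
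\end{example}

\begin{remark} \label{rem:memory}
The memory cannot be dropped from \eqref{eq:s}. Take $X=1$ and $f=1-\delta$. Purity and Theorem \ref{thm:main} give $s_1(1-\delta)=s_1(\delta)\leq2\delta\log2$. On the other hand, let $y=g(\mu)$. Since $G_\mu$ is a randomly displaced vacuum, $H(1\nadd{f}G_\mu)\geq H(1\nadd{f}0)\geq\delta\log(1/\delta)$. With \eqref{eq:epi} this gives
$$ F(G_\mu)\geq\max\{\delta\log(1/\delta),\ \log(1-\delta+\delta e^y)\}-\delta y .$$
Use the first term if $y\leq\frac12\log(1/\delta)$. Otherwise use the second, for which the bound increases with $y$. For small $\delta$ we obtain $\inf_\mu F(G_\mu)\geq\frac\delta2\log(1/\delta)>s_1(1-\delta)$.
\end{remark}

\section{Conclusions} \label{sec:conc}

For independent inputs of finite energy from a finite list, the entropy of a positive fraction of the outputs of a Haar network reduces to one beamsplitter addition. Every Gaussian environment bounds the limit from above. By Theorem \ref{thm:upper}, every finite network with the right input proportions bounds it from below.

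The formula is variational, and the number of modes in the environment is not bounded. We have not evaluated it in closed form for single photons, and the proof gives no rate of convergence. It would also be interesting to decide whether the single-photon curve has a corner at $f=1/2$, as the curve in \cite{page} does.

\section{Proof of network bound, Theorem \ref{thm:upper}} \label{sec:upperproof}

Fix a Gaussian environment $\gamma$ on $(b,A)$. Let a mode $a$ of finite energy and a system $Q$ of finite entropy be jointly independent of $(b,A)$, and put $c=\sqrt f a+\sqrt{1-f}\,b$. Then $I(a:b|AQ)=0$, and the linear form of \eqref{eq:epi} with memory $AQ$ rearranges to
\begin{equation} \label{eq:onestep}
S(cQ|A)\geq fS(aQ)+(1-f)\{S(Q)+S(b|A)\}.
\end{equation}
Take $n$ independent copies $(b_\alpha',A_\alpha)$ of $\gamma$, and mix them with the outputs to form $c_\alpha=\sqrt f\,b_\alpha+\sqrt{1-f}\,b_\alpha'$. Apply \eqref{eq:onestep} for $\alpha=1,\ldots,n$ in turn. At step $\alpha$, the system $Q$ consists of the outputs retained so far and the pairs $(c_{\alpha'},A_{\alpha'})$ with $\alpha'>\alpha$. We obtain
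\begin{multline} \label{eq:iterated}
S(c_1\cdots c_n|A_1\cdots A_n)\\ \geq\ep\,S_U(B)+n(1-f)S(b|A).
\end{multline}

To evaluate the left side, act by $U^\dagger$ on the $n$ copies of each $r_j$ with $\beta_j>0$, and by its complex conjugate on the copies of each $r_j$ with $\beta_j<0$. This preserves $\gamma^{\otimes n}$ and acts on the vector $b'$ as the network $U^\dagger$. It is therefore the tensor product of that network with a unitary on $A_1\cdots A_n$. Hence the state of $(U^\dagger b',A_1\cdots A_n)$ is $\gamma^{\otimes n}$, up to a unitary on the memory. Since $U^\dagger c=\sqrt f\,a+\sqrt{1-f}\,U^\dagger b'$, the left side of \eqref{eq:iterated} equals $\sum_iS(\rho_i\nadd{f}b\,|A)$. Thus $\ep\,S_U(B)\leq nF(\gamma)$, and we take the infimum. \hfill$\blacksquare$

\section{Proof of entropy formula, Theorem \ref{thm:main}} \label{sec:mainproof}

Displacing the inputs changes neither side of \eqref{eq:main}, so assume $\tr(\rho a)=0$ for every state on the list. If their energies are at most $E$, then so is the energy of every mode $\sum_iv_ia_i$ with $|v|=1$. Put $g_0=g(E)$.

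The entropy $S_U(B)$ depends only on the subspace $V\subseteq\CC^n$ spanned by the rows in $B$. By \eqref{eq:araki}, adding one dimension to $V$ changes it by at most $g_0$. Changing the $i$th input changes it by at most $2g_0$, because the vectors of $V$ with $v_i=0$ form a subspace of codimension at most one.

Let $S_{n,k}$ be the mean of $S_U(\{1,\ldots,k\})$ when $U$ is Haar and the input states are drawn independently from $\pi$. Let $T_n=\ep\,S_{n,K}$ with $K\sim\mathrm{Bin}(n,f)$.

\begin{lemma} \label{lem:cavity}
Suppose that every state on the list has undergone a random circular Gaussian displacement of variance $\epsilon>0$. Then $\liminf_n(T_{n+1}-T_n)\geq s_\pi(f)$.
\end{lemma}
\begin{IEEEproof}
Let $\omega_{n,k}$ be the random state of the first $k$ outputs, viewed as an environment with $b=b_1$. Its conditional entropy is $d_{n,k}=S_{n,k}-S_{n,k-1}$, and
$$ I_{n,k}:=\ep\, I(b_1:b_2|b_3,\ldots,b_k)=d_{n,k-1}-d_{n,k} .$$
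These numbers are non-negative by strong subadditivity. The sum telescopes, so $\sum_{k=2}^nI_{n,k}\leq2g_0$.

Let $V$ be a uniform $k$-dimensional subspace of $\CC^{n+1}$, where $1\leq k\leq n$. Almost surely $V_0=V\cap\CC^n$ has dimension $k-1$, and
$$ V=V_0\oplus\CC\,(\sqrt\eta\,\mathbf e_{n+1}+\sqrt{1-\eta}\,v),$$
where $v\in\CC^n$ is a unit vector orthogonal to $V_0$ and $\eta\sim\mathrm{Beta}(k,n+1-k)$. By invariance under unitaries of $\CC^n$, the pair $(V_0,v)$ is uniform and independent of $\eta$. Hence
\begin{equation} \label{eq:cavity}
S_{n+1,k}=S_{n,k-1}+\ep_\eta\sum_\rho\pi(\rho)\,S(\rho\nadd{\eta}b\,|A)_{\omega_{n,k}} .
\end{equation}

Deleting a uniformly chosen trial turns $\mathrm{Bin}(n+1,f)$ into $\mathrm{Bin}(n,f)$. So $T_{n+1}-T_n=\ep\,L_n(K)$, where now $K\sim\mathrm{Bin}(n+1,f)$ and
$$ L_n(k)=S_{n+1,k}-\tfrac{k}{n+1}S_{n,k-1}-\big(1-\tfrac k{n+1}\big)S_{n,k}.$$
Terms with zero coefficient are omitted. For $1\leq k\leq n$, \eqref{eq:cavity} gives
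$$ L_n(k)=\ep_\eta\sum_\rho\pi(\rho)S(\rho\nadd{\eta}b\,|A)-\big(1-\tfrac k{n+1}\big)d_{n,k}.$$
Thus $|L_n(k)|\leq2g_0$, which is also clear for $k=0$ and $k=n+1$.

Call $k$ good if $|k-fn|\leq n^{2/3}$ and $I_{n,k}\leq n^{-1/4}$. At most $2g_0n^{1/4}$ values violate the second condition, and each has probability $O(n^{-1/2})$. So $K$ is good with probability $1-o(1)$. For good $k$, $\eta\to f$ in probability. The beamsplitter unitary is strongly continuous in $\eta$, so facts E2 and E3 of the Appendix give $L_n(k)=F(\omega_{n,k})+o(1)$ uniformly over good $k$. We can therefore choose good $k_n$ with
$$ F(\omega_{n,k_n})\leq T_{n+1}-T_n+o(1).$$

By Corollary \ref{cor:liminf}, it remains to check tameness. A network preserves i.i.d.\ circular Gaussian displacements, so $\omega_{n,k}$ is the average of some state $\theta$ over such displacements of all $k$ modes. It is faithful, since a vector in its kernel would have all its displacements in the kernel of $\theta$, and these span a dense subspace.

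Singling out one mode, we can write $\omega_{n,k}=\int\phi(u)W(u)\theta'W(u)^\dagger du$ for a state $\theta'$ and a fixed Gaussian density $\phi$ on $\CC$. Conjugation by $W(z)$ replaces $\phi(u)$ by $\phi(u-z)$. Using $\min\{\phi(u-z),R\phi(u)\}$ instead gives the operator required by Definition \ref{def:tame}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:main}]
Since $s_\pi(f)$ is concave in $\pi$, Theorem \ref{thm:upper} gives $T_n\leq n\,s_\pi(f)$.

For the reverse bound, let $\pi^\epsilon$ and $T_n^\epsilon$ refer to the inputs after random displacement. This displaces $\rho\nadd{f}b$ randomly, so concavity of conditional entropy gives $s_{\pi^\epsilon}(f)\geq s_\pi(f)$. Apply the noise to the outputs one mode at a time. By E2 and E3, each step changes the entropy by at most $\delta(\epsilon)$, where $\delta(\epsilon)\to0$ independently of $n$. Lemma \ref{lem:cavity} now gives
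$$ \liminf_n \frac{T_n}{n}\geq\liminf_n\frac{T_n^\epsilon}{n}-\delta(\epsilon)\geq s_\pi(f)-\delta(\epsilon).$$
Hence $T_n/n\to s_\pi(f)$.

Next, $|T_n-S_{n,k}|\leq g_0\,\ep|K-k|=o(n)$ for $K\sim\mathrm{Bin}(n,f)$. After a permutation, which preserves Haar measure, the random inputs differ from the prescribed ones in $o(n)$ places on average. So the expectation of the left side of \eqref{eq:main} tends to $s_\pi(f)$.

Finally, realize $V$ as the span of $k$ independent Gaussian vectors. Replacing one of them changes the entropy by at most $2g_0$. By McDiarmid's inequality, a deviation $t$ from the mean has probability at most $2\exp(-t^2/(2kg_0^2))$. This gives convergence in mean, and almost sure convergence by the Borel--Cantelli lemma.
\end{IEEEproof}

\section{Proof of continuity, Theorem \ref{thm:cont}} \label{sec:contproof}

Regard $\omega_n$ as a faithful normal state on the algebra of bounded operator-valued functions of its classical parameter. Let $\MM$ be the ultraproduct of these algebras, $\omega$ the limit state and $p$ its support, as in fact O1 of the Appendix.

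By tameness, $W(z)\omega W(z)^\dagger$ is a norm limit of positive functionals dominated by multiples of $\omega$. Its support $W(z)pW(z)^\dagger$ is therefore at most $p$. The same holds for $-z$, so $W(z)$ commutes with $p$. We work in $p\MM p$, where $\omega$ is faithful, and write $W(z)$ for $W(z)p$. By O1, the words formed there with the modular group of $\omega$ satisfy
\begin{equation} \label{eq:limitcorr}
\omega(w)=\lim_\UU C_{\omega_n}(w).
\end{equation}

\begin{lemma} \label{lem:norms}
Let $\Lambda,\Lambda'$ be channels on the mode $b$, and let $u\in\RR$. For a tame sequence, $\lim_\UU\|\Lambda(\omega_n)-u\Lambda'(\omega_n)\|_1$ is determined by the limits \eqref{eq:limitcorr}.
\end{lemma}
\begin{IEEEproof}
Truncate Kraus decompositions of the two channels. By Kaplansky's density theorem, each Kraus operator is a bounded strong limit of linear combinations of the $W(z)$. By E3, both approximations are uniform in trace norm over environments of bounded energy. So it suffices to treat finite sums $\sum_ju_jx_j\omega_nx_j^\dagger$, with $u_j\in\RR$ and $x_j$ in the span of the $W(z)$. The limit of their norms is the norm of the functional
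$$ \varphi(y)=\sum_ju_j\,\omega(x_j^\dagger y\,x_j),\qquad y\in\MM,$$
which satisfies $\varphi(y)=\varphi(pyp)$.

Let $\MM_1\subseteq p\MM p$ be the von Neumann algebra generated by the words. It is invariant under the modular group, so by O2 there is an $\omega$-preserving conditional expectation $\mathcal E$ onto it. Since $x_j\in\MM_1$, we have $\varphi=\varphi\circ\mathcal E$ on $p\MM p$. By Kaplansky's theorem again,
$$ \|\varphi\|=\sup\{|\varphi(y)|: y\in\mathrm{span(words)},\ \|y\|\leq1\}.$$
The limits \eqref{eq:limitcorr} determine $\varphi(y)$. They also determine $\|y\|$, which equals $\lim_j\omega((y^\dagger y)^j)^{1/(2j)}$ by faithfulness.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:cont}]
Each term of $F$ is a conditional entropy after a fixed channel on $b$, whose output has bounded energy. Follow it by the channel
$$ x\mapsto P_dxP_d+\tr((1-P_d)x)\,|0\rangle\langle0| ,$$
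where $P_d$ projects onto the first $d$ number states. By E2 and E3, the conditional entropy changes by an amount that tends to zero as $d\to\infty$, uniformly in $n$.

Fix $d$. Let $\theta_n$ be the resulting state, and let $\tau_n=(P_d/d)\otimes(\omega_n)_A$. Both are images of $\omega_n$ under fixed channels on $b$, and the conditional entropy of $\theta_n$ is $\log d-D(\theta_n\|\tau_n)$. We use the integral formula \eqref{eq:frenkel}. Since
$$ 2\tr(\theta_n-u\tau_n)_+=\|\theta_n-u\tau_n\|_1+1-u,$$
and likewise with the states exchanged, Lemma \ref{lem:norms} determines the limit of the integrand at each $u$.

The integrands are uniformly Lipschitz on bounded intervals. They are at most $u^{-2}$ for $u\geq d^2$, because $\theta_n\leq d^2\tau_n$. Hence Riemann sums approximate the integrals uniformly in $n$, and $\lim_\UU D(\theta_n\|\tau_n)$ is the same for the two sequences.
\end{IEEEproof}

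\section{Proof of Gaussian limit, Theorem \ref{thm:limit}} \label{sec:limitproof}

Form $\MM$, $\omega$ and $p$ as in Section \ref{sec:contproof}. For every $\alpha\geq1$, the displacement operators $W_\alpha(z)$ of mode $\alpha$ commute with $p$. Write $w_\alpha$ for the word $w$ formed on that mode. Let $\MM_\alpha\subseteq p\MM p$ be the von Neumann algebra generated by these words, and let $\NN$ be generated by all the $\MM_\alpha$.

Conjugating $\omega_n$ by a network also conjugates its modular group. Hypothesis 2) therefore has the following consequence, which we call \emph{invariance}. The expectation of any product of operators $\sigma_t(W_\alpha(z))$ is unchanged if finitely many of the modes are replaced by their images under a fixed unitary matrix.

The first lemma adapts a fixed-point argument from the theory of quantum Markov chains \cite{hjpw}.

\begin{lemma} \label{lem:commute}
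The algebras $\MM_\alpha$ commute with each other.
\end{lemma}
\begin{IEEEproof}
By symmetry it is enough to consider modes $1$ and $2$. Let $\Gamma_n$ be the channel that discards $b_2$ and recreates it from $b_3,\ldots,b_{k_n}$ by the recovery map of E4. By hypothesis 3), $\|\Gamma_n(\omega_n)-\omega_n\|_1\to0$.

The adjoints of the $\Gamma_n$ thus define a normal unital completely positive map $\Gamma^*$ on $\MM$ with $\omega\circ\Gamma^*=\omega$. Its range commutes with $W_2(z)$, since mode $2$ is discarded. Also $\Gamma^*(W_1(z)x)=W_1(z)\Gamma^*(x)$, since mode $1$ is untouched.

On $p\MM p$ put $\Theta(x)=p\,\Gamma^*(x)\,p$. This map preserves $\omega$, so $\Theta(p)=p$ by faithfulness. Hence $\Theta$ fixes every $W_1(z)$. By O3 and O2, its fixed points form an algebra that is invariant under the modular group, so they include $\MM_1$. Fixed points lie in the range of $\Theta$, so $\MM_1$ commutes with $W_2(z)$. Applying $\sigma_t$ shows that it commutes with $\MM_2$.
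\end{IEEEproof}

We now work in the GNS representation of $(\NN,\omega)$, with cyclic and separating vector $\Omega$ and modular operator $\Delta$. Since $\NN$ is $\sigma_t$-invariant, its modular group is the restriction of $\sigma_t$. The next lemma is a case of St{\o}rmer's de Finetti theorem \cite{stormer}.

\begin{lemma} \label{lem:definetti}
For each word $w$, the averages $m^{-1}\sum_{\alpha\leq m}w_\alpha$ converge strongly to a central element $\overline w$ of $\NN$. Let $\Cen$ be the von Neumann algebra generated by these elements. For $y\in\Cen$ and words $w^1,\ldots,w^m$,
\begin{equation} \label{eq:definetti}
\omega(y\,w^1_1\cdots w^m_m)=\omega(y\,\overline{w^1}\cdots\overline{w^m}).
\end{equation}
Moreover, $\omega(y\,w_1)$ is unchanged if all the $z_l$ in $w$ are multiplied by the same phase.
\end{lemma}
\begin{IEEEproof}
By invariance, $\omega(w_\alpha^\dagger w_{\alpha'})$ takes one value for all $\alpha\neq\alpha'$. So the averages applied to $\Omega$ form a Cauchy sequence. They are contractions and $\Omega$ is separating, so they converge strongly. Omitting one term does not affect the limit, which is therefore central by Lemma \ref{lem:commute}.

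Suppose that $y$ is a product of such limits. Expanding the averages shows that each side of \eqref{eq:definetti} is the expectation of all the words involved, placed on distinct modes. Invariance under a phase on mode $1$ gives the last claim for such $y$. These products span a weak* dense subalgebra of $\Cen$, so both claims extend by normality.
\end{IEEEproof}

Identify $(\Cen,\omega)$ with the bounded functions on a probability space, with expectation $\ep_\Cen$. Call a measure $\nu$ on $\RR$ \emph{admissible} if $(1+e^\beta)\nu$ is finite and \eqref{eq:norm} holds. Formula \eqref{eq:q} defines $q_\nu$ for every such $\nu$.

\begin{lemma} \label{lem:mixture}
There are integrable functions $Q_w$ with $\mathrm{Re}\,Q_w\geq0$, continuous in $L^1$ in the parameters of $w$, such that
$$ \omega(w_1)=\ep_\Cen\,e^{-Q_w}.$$
For each event $y$ of positive probability there is an admissible $\nu_y$ with $\ep_\Cen[Q_w\,|\,y]=q_{\nu_y}(w)$ for all $w$. For any finite partition, $\sum_y\omega(y)\nu_y(\RR)$ is at most the energy bound of $b_1$.
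\end{lemma}
\begin{IEEEproof}
One-mode states obeying an energy bound form a compact set. So $\omega(W_1(z))$ is the characteristic function of a state obeying that bound. Hence the $W_1(z)$ are strongly continuous, and $\Omega$ lies in the domains of the associated operators $b$ and $b^\dagger$.

Let $w(\epsilon)$ be the word $w$ with each $z_l$ multiplied by $\epsilon>0$. Put $x_l=\sigma_{t_l}(W_1(\epsilon z_l))-1$. As $\epsilon\to0$ we have $x_l\to0$ strongly, and
$$ x_l\Omega=\epsilon\,\xi_l+o(\epsilon),\qquad x_l^\dagger\Omega=-\epsilon\,\xi_l+o(\epsilon),$$
where $\xi_l=\Delta^{it_l}(z_lb^\dagger-\bar z_lb)\Omega$.

Take $y\in\Cen$ with $\|y\|\leq1$, and expand $\omega(y\prod_l(1+x_l))$. A term with three or more factors $x_l$ is $o(\epsilon^2)$. Indeed, its first factor contributes $O(\epsilon)$ on $\Omega$, and its last two contribute $\|x_lx_{l'}\Omega\|=o(\epsilon)$. For terms with one factor, phase invariance gives
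$$ \omega(yx_l)=\tfrac12\,\omega(y(x_l+x_l^\dagger))=-\tfrac12\,\omega(yx_l^\dagger x_l).$$
Therefore, uniformly in $y$,
$$ \omega\big(y\,\overline{w(\epsilon)}\big)=\omega(y)-\epsilon^2\,\ep_\Cen[yQ_w]+o(\epsilon^2),$$
where $Q_w\in L^1$ is defined by the normal functional
\begin{equation} \label{eq:Q}
\ep_\Cen[yQ_w]=\frac12\sum_l\langle\xi_l,y\xi_l\rangle+\sum_{l<l'}\langle\xi_l,y\xi_{l'}\rangle .
\end{equation}
Continuity in $w$ follows from \eqref{eq:Q}. Uniformity in $y$ means that $m\,(\overline{w(m^{-1/2})}-1)\to-Q_w$ in $L^1$. Since $|\overline{w(\epsilon)}|\leq1$, we have $\mathrm{Re}\,Q_w\geq0$.

By invariance we may replace $b_1$ by $(b_1+\cdots+b_m)/\sqrt m$. Lemmas \ref{lem:commute} and \ref{lem:definetti} then give
$$ \omega(w_1)=\omega\Big(\prod_{\alpha\leq m}w(m^{-1/2})_\alpha\Big)=\ep_\Cen\Big[\overline{w(m^{-1/2})}^{\;m}\Big].$$
The right side tends to $\ep_\Cen e^{-Q_w}$ by bounded convergence in probability.

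For a non-zero projection $y\in\Cen$, let $\omega(y)\nu_y$ be the spectral measure of $\log\Delta$ in the vector $yb\Omega$. Being central, $y$ commutes with $\Delta$. The closed antilinear Tomita operator $x\Omega\mapsto x^\dagger\Omega$ sends $yb\Omega$ to $yb^\dagger\Omega$, as we see by differentiating $yW_1(\epsilon z)\Omega$. By its polar decomposition, the spectral measure in $yb^\dagger\Omega$ is the reflection of $\omega(y)e^\beta\nu_y$.

The commutation relation gives $\|yb^\dagger\Omega\|^2-\|yb\Omega\|^2=\omega(y)$, so $\nu_y$ is admissible. By phase invariance we may average \eqref{eq:Q} over a common phase of the $z_l$. This removes the terms in $z_lz_{l'}$ and $\bar z_l\bar z_{l'}$, and leaves $\omega(y)q_{\nu_y}(w)$. Finally, $\sum_y\omega(y)\nu_y(\RR)=\|b\Omega\|^2$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:limit}]
By continuity, the $Q_w$ generate a countably generated $\sigma$-field, up to null sets. Choose increasing finite partitions $\mathcal P_n$ that generate it. The map $q\mapsto e^{-q}$ is $1$-Lipschitz on the right half-plane, so martingale convergence gives
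$$ \sum_{y\in\mathcal P_n}\omega(y)\,e^{-q_{\nu_y}(w)}\to\omega(w_1)\quad\text{for every }w.$$

The quantities $q_\nu(w)$, $\nu(\RR)$ and the integral in \eqref{eq:norm} are integrals of bounded Lipschitz functions against $(1+e^\beta)\nu$. Approximate each $(1+e^\beta)\nu_y$ by a finitely supported measure with no atom at $0$, and rescale it to restore \eqref{eq:norm}. We can make the total error at most $1/n$ in the bounded Lipschitz metric. Let $\omega_n'$ be the flagged mixture of the resulting Gaussian environments, with weights $\omega(y)$. It is faithful and has bounded energy. By Example \ref{ex:corr}, $C_{\omega_n'}(w)\to\omega(w_1)$ for every $w$.

To check tameness, let $\phi_h$ be the centred normal density on $\RR$ of variance $h$. Using the modular group of $\omega_n'$, put
$$ x_n=\int\phi_h(t)\,\sigma_t(W(z))\,dt .$$
This is a contraction, and analytic continuation gives $\|\sigma_{i/2}(x_n)\|\leq e^{1/(8h)}$. Hence $x_n\omega_n'x_n^\dagger\leq e^{1/(4h)}\omega_n'$. Convergence of the correlations of length two and dominated convergence give
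\begin{multline*}
\limsup_n\|(x_n-W(z))(\omega_n')^{1/2}\|_2\\
\leq\int\phi_h(t)\,\|(\Delta^{it}-1)W_1(z)\Omega\|\,dt .
\end{multline*}
The right side tends to zero with $h$. So for small $h$ the operator $x_n\omega_n'x_n^\dagger$ satisfies Definition \ref{def:tame}.
\end{IEEEproof}

\appendix

We list the results quoted in the proofs. Hilbert spaces of physical systems are separable.

\subsection{Facts about entropy}

If $b$ has energy at most $E$, then subadditivity, the Araki--Lieb inequality and the maximum entropy property of the thermal state give
\begin{equation} \label{eq:araki}
|S(b|A)|\leq g(E).
\end{equation}

\emph{E1 (conditional Entropy Power Inequality \cite{dpt}).} Let $a,b$ have finite energy, $S(A)<\infty$ and $I(a:b|A)=0$. Then $c=\sqrt\eta\,a+\sqrt{1-\eta}\,b$ satisfies
\begin{equation} \label{eq:epi}
e^{S(c|A)}\geq\eta\,e^{S(a|A)}+(1-\eta)\,e^{S(b|A)} .
\end{equation}
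This implies the linear form $S(c|A)\geq\eta S(a|A)+(1-\eta)S(b|A)$.

\emph{E2 (continuity \cite{winter}).} On states in which $b$ has energy at most $E$, the conditional entropy $S(b|A)$ is uniformly continuous in trace norm, with a modulus that does not depend on $A$.

\emph{E3 (uniform approximation).} Let $x_j$ be uniformly bounded operators on a fixed finite set of modes, with $x_j\to0$ strongly. Then $\tr(\omega x_j^\dagger x_j)\to0$ uniformly over states $\omega$ of these modes and any memory, provided the energy of the modes is bounded. This follows by truncating the photon number.

\emph{E4 (recovery \cite{fawzi,junge}).} For a state $\omega$ on $b_1b_2A$ with finite marginal entropies, there is a channel $\mathcal R$ from $A$ to $b_2A$ such that
$$ \|\omega-\mathcal R(\omega_{b_1A})\|_1^2\leq4\,I(b_1:b_2|A).$$
It is given in \cite{junge} by an explicit formula, so it depends measurably on $\omega$.

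\emph{E5 (Frenkel's formula \cite{frenkel}).} For states $\theta$ and $\tau$,
\begin{equation} \label{eq:frenkel}
D(\theta\|\tau)=\int_1^\infty\Big(\frac{\tr(\theta-u\tau)_+}{u}+\frac{\tr(\tau-u\theta)_+}{u^2}\Big)du .
\end{equation}
This form is from \cite{hirche}, and the extension to infinite dimensions is in \cite{jencova}.

\subsection{Facts about operator algebras}

\emph{O1 (ultraproducts \cite{raynaud}, \cite[Section 3 and Theorem 4.1]{ando}).} Let $\omega_n$ be faithful normal states on von Neumann algebras. The Banach space ultraproduct of the preduals, with norm $\lim_\UU\|\varphi_n\|$, is the predual of a von Neumann algebra $\MM$. Bounded sequences $(x_n)$ define a weak* dense $*$-subalgebra of $\MM$, which acts on the predual term by term. Let $\omega=(\omega_n)$, with support projection $p$. If $x=(x_n)$ commutes with $p$, then so does $(\sigma_t^{\omega_n}(x_n))$, and the modular group of $\omega$ on $p\MM p$ satisfies $\sigma_t(xp)=(\sigma_t^{\omega_n}(x_n))\,p$.

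\emph{O2 (Takesaki \cite{takesaki}).} Let $\omega$ be a faithful normal state. A von Neumann subalgebra is the range of an $\omega$-preserving normal conditional expectation if and only if it is invariant under the modular group of $\omega$.

\emph{O3 (mean ergodic theorem \cite{kn}).} Suppose that a normal unital completely positive map preserves a faithful normal state $\omega$. Then its fixed points form a von Neumann subalgebra, which is the range of an $\omega$-preserving normal conditional expectation.

\begin{thebibliography}{99}

\bibitem{barron} A. R. Barron, ``Entropy and the central limit theorem,'' \emph{Ann. Probab.}, vol. 14, 1986.

\bibitem{tulino} A. M. Tulino, G. Caire, S. Verd\'u and S. Shamai, ``Support recovery with sparsely sampled free random matrices,'' \emph{IEEE Trans. Inform. Theory}, vol. 59, 2013.

\bibitem{reeves} G. Reeves and H. D. Pfister, ``The replica-symmetric prediction for random linear estimation with Gaussian matrices is exact,'' \emph{IEEE Trans. Inform. Theory}, vol. 65, 2019.

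\bibitem{guha} S. Guha, J. H. Shapiro and R. Garc\'ia-Patr\'on S\'anchez, ``Thinning, photonic beamsplitting, and a general discrete entropy power inequality,'' arXiv:1605.07853.

\bibitem{jg} O. Johnson and S. Guha, ``A de Bruijn identity for discrete random variables,'' arXiv:1701.07089.

\bibitem{bm} S. Beigi and H. Mehrabi, ``Monotonicity of the von Neumann entropy under quantum convolution,'' arXiv:2504.02206.

\bibitem{cushen} C. D. Cushen and R. L. Hudson, ``A quantum-mechanical central limit theorem,'' \emph{J. Appl. Probab.}, vol. 8, 1971.

\bibitem{bgm} S. Beigi, M. M. Goodarzi and H. Mehrabi, ``Optimal convergence rates in trace distance and relative entropy for the quantum central limit theorem,'' arXiv:2410.21998.

\bibitem{epni} OpenAI, ``The entropy photon-number inequality,'' preprint, github.com/openai/math, September 2026.

\bibitem{page} D. N. Page, ``Average entropy of a subsystem,'' \emph{Phys. Rev. Lett.}, vol. 71, 1993.

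\bibitem{iosue} J. T. Iosue, A. Ehrenberg, D. Hangleiter, A. Deshpande and A. V. Gorshkov, ``Page curves and typical entanglement in linear optics,'' \emph{Quantum}, vol. 7, 1017, 2023.

\bibitem{youm} J. Youm, J. T. Iosue, A. Ehrenberg, Y.-X. Wang and A. V. Gorshkov, ``Average R\'enyi entanglement entropy in Gaussian boson sampling,'' \emph{Phys. Rev. Research}, vol. 7, 2025.

\bibitem{zhao} H. Zhao, ``Weak typicality of von Neumann entanglement entropy in Gaussian boson sampling,'' arXiv:2608.17274.

\bibitem{aa} S. Aaronson and A. Arkhipov, ``The computational complexity of linear optics,'' \emph{Theory of Computing}, vol. 9, 2013.

\bibitem{stanisic} S. Stanisic, N. Linden, A. Montanaro and P. S. Turner, ``Generating entanglement with linear optics,'' \emph{Phys. Rev. A}, vol. 96, 043861, 2017.

\bibitem{ass} M. Aizenman, R. Sims and S. L. Starr, ``Extended variational principle for the Sherrington--Kirkpatrick spin-glass model,'' \emph{Phys. Rev. B}, vol. 68, 214403, 2003.

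\bibitem{kingman} J. F. C. Kingman, ``On random sequences with spherical symmetry,'' \emph{Biometrika}, vol. 59, 1972.

\bibitem{hjpw} P. Hayden, R. Jozsa, D. Petz and A. Winter, ``Structure of states which satisfy strong subadditivity of quantum entropy with equality,'' \emph{Comm. Math. Phys.}, vol. 246, 2004.

\bibitem{stormer} E. St{\o}rmer, ``Symmetric states of infinite tensor products of C*-algebras,'' \emph{J. Funct. Anal.}, vol. 3, 1969.

\bibitem{dpt} G. De Palma and D. Trevisan, ``The conditional entropy power inequality for bosonic quantum systems,'' \emph{Comm. Math. Phys.}, vol. 360, 2018.

\bibitem{winter} A. Winter, ``Tight uniform continuity bounds for quantum entropies: conditional entropy, relative entropy distance and energy constraints,'' \emph{Comm. Math. Phys.}, vol. 347, 2016.

\bibitem{fawzi} O. Fawzi and R. Renner, ``Quantum conditional mutual information and approximate Markov chains,'' \emph{Comm. Math. Phys.}, vol. 340, 2015.

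\bibitem{junge} M. Junge, R. Renner, D. Sutter, M. M. Wilde and A. Winter, ``Universal recovery maps and approximate sufficiency of quantum relative entropy,'' \emph{Ann. Henri Poincar\'e}, vol. 19, 2018.

\bibitem{frenkel} P. E. Frenkel, ``Integral formula for quantum relative entropy implies data processing inequality,'' \emph{Quantum}, vol. 7, 1102, 2023.

\bibitem{hirche} C. Hirche and M. Tomamichel, ``Quantum R\'enyi and $f$-divergences from integral representations,'' \emph{Comm. Math. Phys.}, vol. 405, 2024.

\bibitem{jencova} A. Jen\v{c}ov\'a, ``Recoverability of quantum channels via hypothesis testing,'' \emph{Lett. Math. Phys.}, vol. 114, 2024.

\bibitem{raynaud} Y. Raynaud, ``On ultrapowers of non commutative $L_p$ spaces,'' \emph{J. Operator Theory}, vol. 48, 2002.

\bibitem{ando} H. Ando and U. Haagerup, ``Ultraproducts of von Neumann algebras,'' \emph{J. Funct. Anal.}, vol. 266, 2014.

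\bibitem{takesaki} M. Takesaki, ``Conditional expectations in von Neumann algebras,'' \emph{J. Funct. Anal.}, vol. 9, 1972.

\bibitem{kn} B. K\"ummerer and R. Nagel, ``Mean ergodic semigroups on W*-algebras,'' \emph{Acta Sci. Math. (Szeged)}, vol. 41, 1979.

\end{thebibliography}

\end{document}
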